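# Identifying Nondegenerate SliceTCA Decompositions One Component at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Slice tensor component analysis (sliceTCA) writes a data tensor as a sum of vector–matrix products of three types. Its uniqueness theorem says that three successive optimizations, each assumed to have a unique solution, determine the components when the rank of every slice exceeds the number of components of the other types. Here we give a short proof by elimination: two decompositions are made to share a component, which is then cancelled. We keep the original rank thresholds. We assume that they hold throughout the invariance class of one decomposition, whose loading vectors of each type are linearly independent. A $2\times2\times2$ example shows that the statement is false if the ranks are checked only on the fitted slices. Our hypothesis holds for almost all parameter values when each dimension is at least twice the number of components.

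## 1 Introduction

The components of a latent variable model can be interpreted only to the extent that the data determine them. Pellegrino et al. [2023], who introduced sliceTCA, described two classes of transformations that change its components without changing their sum. They proposed a hierarchical optimization to remove both ambiguities and gave a rank condition for its output to be unique (their Theorem 1.8, as stated in their Section 4.2.3). The substance of this theorem is that no further ambiguity exists.

The closest other result that we know is due to Karam [2023], and it takes two separate arguments. The first contracts the tensor with a vector to show that two decompositions have the same spans of loading vectors (Proposition 3.4). It assumes that every nontrivial combination of slices of one type has rank at least twice the total number of components. The second compares the slices by classifying all decompositions of the zero tensor (Proposition 3.2). Lampert and Moshkovitz [2025, Lemma 2.4] give an inductive proof of the analogous classification for polynomials.

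Here we show that this classification is unnecessary. Both arguments can be replaced by one observation: up to the two invariances, a suitable contraction of the tensor is itself a slice. This lets us match and cancel one component at a time, and it yields the thresholds of Pellegrino et al. with no factor of two.

We work from the statement in the main text of Pellegrino et al., as their supplementary notes were not available to us. That statement does not specify which of the equivalent sets of slices must satisfy the rank condition. We first state the theorem with the condition imposed on one invariance class with independent loading vectors. Next, we show that imposing it only on the output is insufficient. Finally, we express the hypothesis in terms of a single set of slices. All proofs are given in Methods.

## 2 Results

### 2.1 Overview of the uniqueness theorem

A *decomposition* of $\hat{\mathbf X}\in\mathbb R^{N\times T\times K}$ of size $\mathbf R=(R_{\rm neuron},R_{\rm time},R_{\rm trial})$ is a list of components, each a loading vector paired with a slice, such that

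$$
\hat X_{n,t,k}=\sum_{r=1}^{R_{\rm neuron}}u^{(r)}_nA^{(r)}_{t,k}+\sum_{r=1}^{R_{\rm time}}v^{(r)}_tB^{(r)}_{n,k}+\sum_{r=1}^{R_{\rm trial}}w^{(r)}_kC^{(r)}_{n,t}. \tag{1}
$$

The three sums are the *partial reconstructions*. We write $R$ for the total number of components and $U,V,W$ for the spans of the three types of loading vectors. Two classes of invertible transformations preserve $\hat{\mathbf X}$ and these spans.

- **Within a slice type.** For an invertible matrix $\mathbf F$, replace $\mathbf u^{(r)}$ by $\sum_sF_{sr}\mathbf u^{(s)}$ and $\mathbf A^{(r)}$ by $\sum_s(\mathbf F^{-1})_{rs}\mathbf A^{(s)}$. The other types are treated likewise.
- **Between slice types.** For components $(\mathbf u,\mathbf A)$ and $(\mathbf v,\mathbf B)$ and any $\mathbf z\in\mathbb R^K$, replace $\mathbf A$ by $\mathbf A+\mathbf v\otimes\mathbf z$ and $\mathbf B$ by $\mathbf B-\mathbf u\otimes\mathbf z$. The other pairs of types are treated likewise.

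Two decompositions are *equivalent* if a sequence of these transformations takes one to the other. The hierarchical optimization has three stages:

1. Minimize a loss $\mathcal L_1$ of the full reconstruction over decompositions of size $\mathbf R$.
2. Minimize a loss $\mathcal L_2$ of the triple of partial reconstructions, using between-type transformations.
3. Minimize a loss $\mathcal L_3$ of the components, using within-type transformations.

A stage has a *unique solution* if its optimal tensor, triple or list of components, respectively, is unique. The rank condition of Pellegrino et al. is that, for all $r$,

$$
\begin{aligned}
\operatorname{rank}\mathbf A^{(r)}&>R_{\rm time}+R_{\rm trial},\\
\operatorname{rank}\mathbf B^{(r)}&>R_{\rm neuron}+R_{\rm trial},\\
\operatorname{rank}\mathbf C^{(r)}&>R_{\rm neuron}+R_{\rm time}.
\end{aligned}\tag{2}
$$

We call a decomposition *nondegenerate* if every equivalent decomposition has nonzero loading vectors and satisfies (2).

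The requirement on loading vectors just says that those of each type are linearly independent, since a within-type transformation can make any nontrivial combination of them a loading vector. It excludes components with a zero loading vector and hence an arbitrary slice. It is automatic if $\hat{\mathbf X}$ has no decomposition with fewer components. It is also automatic if (2) holds for all decompositions of $\hat{\mathbf X}$ of size $\mathbf R$, because an arbitrary slice could be set to zero.

**Theorem 1.** *Suppose that $\hat{\mathbf X}$ has a nondegenerate decomposition $D$ of size $\mathbf R$.*

*(a) Every decomposition $D'$ of $\hat{\mathbf X}$ of size $\mathbf R$ is equivalent to $D$.*

*(b) If $\hat{\mathbf X}$ is the unique solution of stage 1, and stages 2 and 3 have unique solutions, then all runs of the hierarchical optimization return the same loading vectors and slices.*

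No rank or independence assumption is placed on $D'$.

### 2.2 The ranks of the fitted slices alone do not ensure uniqueness

The ranks in (2) can change under both classes of transformations. It is therefore natural to ask whether it would suffice to check them once the optimization has finished. It would not, even for the losses used by Pellegrino et al.

**Proposition 2.** *Let $R_{\rm neuron}=R_{\rm time}=1$ and $R_{\rm trial}=0$. Let $\mathcal L_1$ be the mean squared error, let $\mathcal L_2$ be the sum of the squared norms of the partial reconstructions, and let $\mathcal L_3$ fix the scale and sign of each loading vector. There is a $2\times2\times2$ data tensor for which every stage has a unique solution, yet two runs return inequivalent decompositions that both satisfy (2).*

### 2.3 Nondegeneracy can be tested on one decomposition

Let $\mathbf\Pi_V$ and $\mathbf\Pi_W$ be the orthogonal projectors onto $V^\perp$ and $W^\perp$. The *projected slice* $\bar{\mathbf A}=\mathbf\Pi_V\mathbf A\mathbf\Pi_W$ is the part of $\mathbf A$ that between-type transformations cannot alter. Projected slices of the other types are defined in the same way.

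**Proposition 3.** *A decomposition with linearly independent loading vectors of each type is nondegenerate if and only if every nontrivial linear combination of projected slices of one type satisfies the corresponding inequality in (2). If $N,T,K\ge2R$, Lebesgue-almost every choice of loading vectors and slices is nondegenerate.*

Projection lowers the rank of $\mathbf A$ by at most $R_{\rm time}+R_{\rm trial}$. Given independent loading vectors, it therefore suffices that every nontrivial combination of the original slices of one type has rank more than twice its threshold in (2). In particular, the hypothesis of Karam [2023, Proposition 3.4] implies nondegeneracy.

## 3 Discussion

We have derived the uniqueness theorem for nondegenerate sliceTCA models from one elimination step. Its ingredients have a history. Contracting with a vector orthogonal to the loading vectors goes back to Tao [2016], and Karam [2023] used it to compare loading spans. The elimination is a tensor version of the rank reduction of Wedderburn [1934], and the induction follows the pattern of the Steinitz exchange argument. The tensor in Proposition 2 is a skewed form of the diagonal example in Karam [2023, Construction 2].

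What we add is that elimination can be carried out entirely with the two sliceTCA invariances, and that this settles the loading vectors and the slices together. The proof never subtracts one decomposition from another, so it needs no description of the decompositions of zero. Karam's results remain broader in other respects. His classification needs no rank hypothesis, and his stronger rank hypothesis also determines the size $\mathbf R$ from the total $R$.

The proof of part (a) also uses less than we have assumed. If the neuron, time and trial components are cancelled in that order, the three thresholds in the definition of nondegeneracy can be lowered to $R_{\rm time}+R_{\rm trial}$, $R_{\rm trial}$ and $0$. Like the original theorem, our result concerns exact minimizers and does not address whether gradient descent finds them.

## 4 Methods

### 4.1 Proof of the uniqueness theorem

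#### 4.1.1 Turning a contraction into a slice

For a tensor $\mathbf Y$ and a vector $\mathbf f\in\mathbb R^N$, define the *contraction* $\mathbf Y(\mathbf f)$ to be the $T\times K$ matrix with entries $\sum_nf_nY_{n,t,k}$. Components $(\mathbf u,\mathbf A)$, $(\mathbf v,\mathbf B)$ and $(\mathbf w,\mathbf C)$ have the respective contractions

$$
(\mathbf f\cdot\mathbf u)\,\mathbf A,\qquad \mathbf v\otimes(\mathbf B^\top\mathbf f),\qquad(\mathbf C^\top\mathbf f)\otimes\mathbf w. \tag{3}
$$

**Lemma 4.** *Take any decomposition of $\hat{\mathbf X}$, a vector $\mathbf u$ in the span of its neuron loading vectors, and a vector $\mathbf f$ with $\mathbf f\cdot\mathbf u=1$. Then some equivalent decomposition has first neuron component $(\mathbf u,\hat{\mathbf X}(\mathbf f))$.*

*Proof.* Since $\mathbf u\neq0$, a within-type transformation makes $\mathbf u^{(1)}=\mathbf u$. The contraction of the first component is then $\mathbf A^{(1)}$. For each other component $\mathbf Y$ in turn, subtract $\mathbf u\otimes\mathbf Y(\mathbf f)$ from $\mathbf Y$ and add $\mathbf Y(\mathbf f)$ to $\mathbf A^{(1)}$.

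If $\mathbf Y$ is a time or trial component, this is a between-type transformation by (3). If $\mathbf Y=(\mathbf u^{(r)},\mathbf A^{(r)})$, it is the within-type transformation

$$
\mathbf u^{(r)}\mapsto\mathbf u^{(r)}-c\,\mathbf u^{(1)},\qquad\mathbf A^{(1)}\mapsto\mathbf A^{(1)}+c\,\mathbf A^{(r)},\qquad c=\mathbf f\cdot\mathbf u^{(r)}.
$$

The first slice ends as the sum of all the contractions, which is $\hat{\mathbf X}(\mathbf f)$. ∎

#### 4.1.2 Cancelling one component

*Proof of Theorem 1(a).* We use induction on $R$, the case $R=0$ being trivial. By symmetry, assume $R_{\rm neuron}\ge1$. Let $\mathbf u\ne0$ be a neuron loading vector of $D$, and let $U'$ be the span of the neuron loading vectors of $D'$.

Suppose that $\mathbf u\notin U'$, and choose $\mathbf f\perp U'$ with $\mathbf f\cdot\mathbf u=1$. Applying (3) to $D'$ gives $\operatorname{rank}\hat{\mathbf X}(\mathbf f)\le R_{\rm time}+R_{\rm trial}$. By Lemma 4, however, $\hat{\mathbf X}(\mathbf f)$ is a neuron slice of a decomposition equivalent to $D$. This contradicts (2), so $\mathbf u\in U'$.

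Now take any $\mathbf f$ with $\mathbf f\cdot\mathbf u=1$. By Lemma 4, we may assume that $D$ and $D'$ both begin with $(\mathbf u,\hat{\mathbf X}(\mathbf f))$. Deleting this component leaves decompositions $E$ and $E'$ of the same tensor and of the same size. Any sequence of transformations of $E$ is also a sequence of transformations of $D$ that leaves the deleted component alone. Since the thresholds in (2) have not increased, $E$ is nondegenerate. By induction, some sequence takes $E$ to $E'$, and the same sequence takes $D$ to $D'$. ∎

#### 4.1.3 Hierarchical optimization

*Proof of Theorem 1(b).* By part (a), any two runs leave stage 1 with decompositions equivalent to $D$. In both, the loading vectors are therefore bases of the same spaces $U,V,W$.

Within-type transformations fix the triple of partial reconstructions. Sequences of between-type transformations add to it exactly the elements of the linear space

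$$
G=\{(\mathbf P+\mathbf Q,\ \mathbf S-\mathbf P,\ -\mathbf Q-\mathbf S):\ \mathbf P\in U\otimes V\otimes\mathbb R^K,\ \mathbf Q\in U\otimes\mathbb R^T\otimes W,\ \mathbf S\in\mathbb R^N\otimes V\otimes W\}.
$$

Both runs thus minimize $\mathcal L_2$ over the same coset of $G$, and they obtain the same triple.

Within-type transformations can now make their loading vectors agree. Their slices then agree too, since a partial reconstruction and independent loading vectors determine the slices. Both runs thus minimize $\mathcal L_3$ over the same set, and they return the same components. ∎

### 4.2 Construction of the counterexample

*Proof of Proposition 2.* Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. Take unit vectors $\mathbf a,\mathbf b\in\mathbb R^2$ with $\mathbf a\cdot\mathbf b=\tfrac12$, and set

$$
\mathbf X=\mathbf a\otimes\mathbf b\otimes\mathbf e_1+\mathbf b\otimes\mathbf a\otimes\mathbf e_2 .
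$$

An exact decomposition is given by $\mathbf u=\mathbf v=\mathbf a$ and

$$
\mathbf A=(\mathbf b-\tfrac14\mathbf a)\otimes\mathbf e_1+\tfrac14\mathbf a\otimes\mathbf e_2,\qquad
\mathbf B=\tfrac14\mathbf a\otimes\mathbf e_1+(\mathbf b-\tfrac14\mathbf a)\otimes\mathbf e_2 .
$$

Both slices have rank $2>1$, so (2) holds. The fit is exact, so $\mathbf X$ is the unique solution of stage 1. Stage 2 has a unique solution from any starting point, because it selects the point of an affine space nearest to the origin. Here $\mathbf A^\top\mathbf a=\mathbf B^\top\mathbf a=(\tfrac14,\tfrac14)$, so

$$
\mathcal L_2(\mathbf z)=\|\mathbf A+\mathbf a\otimes\mathbf z\|_F^2+\|\mathbf B-\mathbf a\otimes\mathbf z\|_F^2=\mathcal L_2(0)+2\|\mathbf z\|^2 .
$$

Stage 2 therefore leaves this decomposition unchanged, and stage 3 only rescales it.

Exchanging $\mathbf a$ with $\mathbf b$ and $\mathbf e_1$ with $\mathbf e_2$ preserves $\mathbf X$. This gives a second output satisfying (2), whose loading vectors are parallel to $\mathbf b$. The two outputs have different loading spans and are therefore inequivalent. ∎

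There is no conflict with Theorem 1: the transformation with $\mathbf z=\tfrac14(\mathbf e_1-\mathbf e_2)$ turns $\mathbf A$ into $\mathbf b\otimes\mathbf e_1$, which violates (2).

### 4.3 Projected slices

*Proof of Proposition 3.* By symmetry, it suffices to treat the neuron slices. Within-type transformations of the neuron components mix the matrices $\bar{\mathbf A}^{(r)}$ invertibly, and all other transformations fix them. Every neuron slice of an equivalent decomposition therefore projects to a nontrivial combination of the $\bar{\mathbf A}^{(r)}$. Projection cannot increase rank, so the stated condition is sufficient.

Conversely, any nontrivial combination $\mathbf A$ of the neuron slices can be made the first slice. The difference

$$
\mathbf A-\bar{\mathbf A}=(\mathbf I-\mathbf\Pi_V)\mathbf A+\mathbf\Pi_V\mathbf A(\mathbf I-\mathbf\Pi_W)
$$

is a sum of terms $\mathbf v^{(s)}\otimes\mathbf z^{(s)}$ and $\mathbf y^{(s)}\otimes\mathbf w^{(s)}$, which between-type transformations remove. Hence $\bar{\mathbf A}$ is a slice of an equivalent decomposition, and the condition is necessary.

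Now let $N,T,K\ge2R$. Almost every choice of loading vectors is independent within each type, and we fix such a choice. Put $p=R_{\rm neuron}$, which we may assume positive, and $\rho=R_{\rm time}+R_{\rm trial}$. Projection maps each neuron slice linearly onto a copy of the space of $m\times n$ matrices, where $m=T-R_{\rm time}$ and $n=K-R_{\rm trial}$. In this space, the matrices of rank $j\le\rho$ form a manifold of codimension $(m-j)(n-j)\ge(2p)^2\ge p$.

If the condition fails, one projected slice equals such a matrix plus a combination of the other $p-1$. The failing $p$-tuples are thus covered by finitely many smooth images of manifolds of dimension at most

$$
(mn-p)+(p-1)mn+(p-1)=pmn-1 .
$$

They form a null set, as does their preimage under projection. Integrating over the loading vectors with Fubini's theorem completes the proof. ∎
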